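\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}

\title{Universal Approximation with Bounded Width:\\ A View from the Nearest Neighbor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A ReLU network can make up in depth for what it lacks in width. Lu, Pu, Wang, Hu and Wang proved that networks of width $n+4$ approximate every Lebesgue-integrable function on $\mathbb{R}^n$ in $L^1$ distance. We give a short proof of their theorem from one explicit formula. A step function on a grid is a nearest-neighbor rule, and such a rule is a limit of differences of two maxima of affine functions. These differences vanish outside a fixed cube, so dominated convergence applies. Each maximum costs one neuron per layer, so width $n+2$ is enough. The proof needs no bump functions, cutoff, encoding or earlier approximation theorem for networks. A second, independent argument of similar length reaches the known optimal width $n+1$.
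\end{abstract}

\section{Introduction}

A basic question about a family of neural networks is which functions it can approximate. The classical answer concerns shallow networks: one hidden layer is enough for continuous functions on a compact set, provided the layer may be arbitrarily wide [2]. Lu et al.\ [11] exchanged the roles of the two dimensions. They showed that ReLU networks of width $n+4$ and arbitrary depth are dense in $L^1(\mathbb{R}^n)$, where $n$ is the number of inputs.

A proof of this theorem has two obstacles to overcome. The first is memory: once the input is stored, only a few neurons per layer are left for computation. The second is the unbounded domain: even a tiny constant error has infinite integral, so approximation on a large compact set is not enough. The existing proofs meet these obstacles by assembling several special-purpose subnetworks and tracking the error of each. This leads to the following question:

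\emph{Is there a single formula for the approximant from which both its small width and its behavior at infinity can be read off?}

We show that there is. Our contributions are two proofs; the width bounds themselves are known [8][12].
\begin{itemize}
\item We prove the theorem of [11] in full, with width $n+2$ in place of $n+4$. The network repeats one kind of layer, once per grid point. From analysis we use only the density of step functions and dominated convergence.
\item As a complement, we give a short proof for width $n+1$. It replaces the geometric part of the construction of Hanin and Sellke [6] by sorting a grid according to the Euclidean norm.
\end{itemize}

\subsection{Related Work}

We know of three earlier proofs that cover the whole of $\mathbb{R}^n$. Lu et al.\ [11] shape a trapezoidal bump over each box, one coordinate at a time, and add up the positive and negative bumps separately. We keep their reduction to step functions and their use of $n$ neurons to carry the input. Kidger and Lyons [8] obtain width $n+2$. They invoke the classical universal approximation theorem, convert the shallow network into a deep one, and cut off the result outside a compact set. Park et al.\ [12] obtain width $n+1$ by quantizing the input, encoding it as a scalar, and memorizing the values on the codewords. On bounded domains, Kim et al.\ [9] lower the width to $\max\{n,2\}$, and Hernandez and Zuazua [7] give an encoding construction of width $n+1$ with bounds on the depth and the weights.

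The work closest to our first proof is that of Hanin [5], from whom we take the computation of a running maximum with one extra neuron. He reaches width $n+3$ on a cube by interpolating on a triangulation and then applying a representation theorem for piecewise affine functions [1] to write the interpolant as a difference of two maxima. Such differences also underlie the universality of maxout networks [4]. Siahkamari et al.\ [13] interpolate finite data with an explicit difference of the same type as ours. The description of nearest neighbors by a maximum of affine functions is the classical lifting of Voronoi diagrams [3], and maximizing against a quadratic penalty is the familiar sup-convolution (see [10]). What we add is the observation that, on a grid with a border of zeros, the explicit difference is exactly zero outside the grid. It therefore settles the problem on $\mathbb{R}^n$ with no further construction.

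The work closest to our second proof is that of Hanin and Sellke [6], who show that width $n+1$ suffices for uniform approximation on compact sets. The idea of repeatedly clamping one value between two affine functions, working outward from the origin, is theirs. Clipping the input to a cube is a device also used in [12].

Section 2 fixes the conventions. Section 3 states the main theorem and explains the formula, Section 4 treats width $n+1$, and Section 5 concludes. The complete proofs are in the Appendix.

\section{Preliminaries}

We write $t^+=\max(t,0)$ for the ReLU function and apply it to vectors coordinatewise. In a fully-connected ReLU network $\mathscr{A}$, each hidden layer is the ReLU of an affine function of the preceding layer, and the output $F_{\mathscr{A}}(x)$ is an affine function of the last hidden layer. Weights may be zero. The width $d_m$ is the largest number of neurons in a hidden layer. This is the model of [11]. The Euclidean norm and inner product are denoted by $|\cdot|$ and $\langle\cdot,\cdot\rangle$.

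We use two standard facts.

\medskip
(F1) Continuous functions with compact support are dense in $L^1(\mathbb{R}^n)$ [14, Chapter 2]. By uniform continuity, so are the \emph{grid step functions}: finite linear combinations of indicators of cubes $\eta p+(-\frac{\eta}{2},\frac{\eta}{2})^n$, $p\in\mathbb{Z}^n$, with a common mesh $\eta>0$.

\medskip
(F2) The input may be dilated and translated. Such a change of variables is absorbed by the first layer, and it multiplies all $L^1$ distances by the same constant.

\section{Two Running Maxima as Universal Approximator}

The following statement contains Theorem 1 of [11], which has $n+4$ in place of $n+2$.

\begin{theorem}[Universal Approximation with Bounded Width]
Let $f\colon\mathbb{R}^n\to\mathbb{R}$ be Lebesgue-integrable and let $\epsilon>0$. Then some fully-connected ReLU network $\mathscr{A}$ of width $d_m\le n+2$ satisfies
\begin{equation}
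\int_{\mathbb{R}^n}|f(x)-F_{\mathscr{A}}(x)|\,\mathrm{d}x<\epsilon .
\end{equation}
\end{theorem}

The proof is in Appendix A.1, and its idea is as follows. A grid step function returns the value $c_p$ attached to the grid point $p$ nearest to $x$. That point is the one maximizing $\ell_p(x)=|x|^2-|x-p|^2$, which is an \emph{affine} function of $x$. To read off its value, we add the values to the competing terms and see how much the maximum moves:
\[
F_K=\max_p\,(c_p+K\ell_p)-\max_p\,K\ell_p .
\]
For large $K$ this function has three properties.

1) It equals $c_p$ on most of the cell of $p$, because $p$ wins both maxima there.

2) It is zero outside the grid, because only border points can win there, and they carry the value zero.

3) It is computed with width $n+2$, because each maximum can be updated one term at a time in a single neuron.

\medskip
Several steps of the earlier proofs disappear. The formula treats all cells, all coordinates and both signs at once, so the blocks of [11] and their error estimates are not needed. The two maxima cancel exactly outside the grid, so there is no cutoff as in [8]. The maximum itself finds the cell of $x$, so there is no encoder as in [12]. Finally, the approximant is given as a difference of maxima from the start, so the triangulation and the representation theorem used in [5] are not needed either.

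\section{Two Extra Neurons vs.\ One Extra Neuron}

Networks of width $n$ are not dense in $L^1(\mathbb{R}^n)$ [11, Theorem 2], while those of width $n+1$ are [12]. This section, which Theorem 1 does not depend on, shows that the positive half of this sharp result also has a short proof.

\begin{theorem}
Let $g\colon\mathbb{R}^n\to\mathbb{R}$ be continuous with compact support and let $\epsilon>0$. Then some fully-connected ReLU network $\mathscr{A}$ of width $d_m\le n+1$ satisfies $|g-F_{\mathscr{A}}|\le\epsilon$ on all of $\mathbb{R}^n$, and $F_{\mathscr{A}}=0$ wherever $g=0$.
\end{theorem}

The $L^1$ error is then at most $\epsilon$ times the volume of the support of $g$. By (F1), Theorem 1 therefore holds with width $n+1$ as well.

The proof is in Appendix A.2. As in [6], the one extra neuron holds a guess for $g(x)$, which is clamped to a sequence of intervals whose endpoints are affine in the input. Clamping to an interval that contains $g(x)$ never makes the guess worse. We use one interval per grid point, in order of increasing norm. The grid point obtained by rounding $x$ up gives a short interval containing $g(x)$, and all later intervals contain $g(x)$ too. This observation takes the place of the triangles, cones and coverings of spheres in [6].

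\section{Conclusion}

We have derived the width-bounded universal approximation theorem from one formula, a difference of two maxima that imitates the nearest-neighbor rule on a grid. Sorting the grid by norm and clamping saves one more neuron and gives the optimal width. Both arguments rest on the fact that $|x-p|^2$ is affine in $x$ apart from the term $|x|^2$. In the first proof this term cancels, and in the second it is bounded by $|p|^2$. Neither construction aims at small depth; for quantitative results we refer to [6][7].

\section*{References}

{\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

[1] Raman Arora, Amitabh Basu, Poorya Mianjy, and Anirbit Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.

[2] George Cybenko. Approximation by superpositions of a sigmoidal function. Mathematics of Control, Signals, and Systems, 2(4):303--314, 1989.

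[3] Herbert Edelsbrunner and Raimund Seidel. Voronoi diagrams and arrangements. Discrete \& Computational Geometry, 1:25--44, 1986.

[4] Ian Goodfellow, David Warde-Farley, Mehdi Mirza, Aaron Courville, and Yoshua Bengio. Maxout networks. ICML, 2013.

[5] Boris Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. arXiv:1708.02691, 2017.

[6] Boris Hanin and Mark Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

[7] Martin Hernandez and Enrique Zuazua. Quantitative universal approximation and statistical estimation with narrow ReLU networks. arXiv:2612.08525, 2026.

[8] Patrick Kidger and Terry Lyons. Universal approximation with deep narrow networks. COLT, pages 2306--2327, 2020.

[9] Namjun Kim, Chanho Min, and Sejun Park. Minimum width for universal approximation using ReLU networks on compact domain. ICLR, 2024.

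[10] Jean-Michel Lasry and Pierre-Louis Lions. A remark on regularization in Hilbert spaces. Israel Journal of Mathematics, 55:257--266, 1986.

[11] Zhou Lu, Hongming Pu, Feicheng Wang, Zhiqiang Hu, and Liwei Wang. The expressive power of neural networks: A view from the width. NIPS, 2017. arXiv:1709.02540.

[12] Sejun Park, Chulhee Yun, Jaeho Lee, and Jinwoo Shin. Minimum width for universal approximation. ICLR, 2021.

[13] Ali Siahkamari, Aditya Gangrade, Brian Kulis, and Venkatesh Saligrama. Piecewise linear regression via a difference of convex functions. ICML, 2020.

[14] Elias M. Stein and Rami Shakarchi. Real Analysis: Measure Theory, Integration, and Hilbert Spaces. Princeton University Press, 2005.
\par}

\newpage
\appendix
\section{Appendix}

\subsection{Proof of Theorem 1}

\begin{proof}
By (F1) it is enough to approximate a grid step function. By (F2) we may rescale its mesh to $1$ and translate it, so that for some large integer $m$,
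\[
f=\sum_{p\in P}c_p\,\mathbf{1}_{p+(-\frac12,\frac12)^n},\qquad P=\{0,1,\dots,m\}^n,
\]
where $c_p=0$ unless $p$ lies in the open cube $Q=(0,m)^n$. In particular $f=0$ outside $Q$. Put $C=\max_p|c_p|$ and $\ell_p(x)=2\langle p,x\rangle-|p|^2=|x|^2-|x-p|^2$. For $K\ge C$ define
\begin{equation}\label{formula}
F_K=\max_{p\in P}\,(c_p+K\ell_p)-\max_{p\in P}\,K\ell_p=\max_{p\in P}\,(c_p-KD_p),
\end{equation}
where $D_p(x)=|x-p|^2-\min_{q\in P}|x-q|^2$.

\medskip
\noindent\textbf{Convergence.} We use the last expression in \eqref{formula}. Fix $x$ and a point $q\in P$ nearest to it. Since $D_q(x)=0$ and all $D_p(x)\ge0$, we have $c_q\le F_K(x)\le C$. Hence $|F_K|\le C$.

Almost every $x\in Q$ lies in the open cell $q+(-\frac12,\frac12)^n$ of its nearest point. Then $D_p(x)>0$ for all $p\ne q$, so $F_K(x)=c_q=f(x)$ for all large $K$.

If $x\notin Q$, then $x_i\le0$ or $x_i\ge m$ for some $i$. For $p\in P\cap Q$, replacing $p_i$ by $0$ or $m$ respectively lowers $|x-p|^2$ by at least $1$. Thus $D_p(x)\ge1$, and the term of $p$ is at most $C-K\le0$. In particular $q\notin Q$. The terms with $p\notin Q$ equal $-KD_p(x)\le0$, and that of $q$ is $0$. Hence $F_K(x)=0=f(x)$.

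By dominated convergence on $Q$, we get $\int_{\mathbb{R}^n}|f-F_K|\,\mathrm{d}x\to0$ as $K\to\infty$.

\medskip
\noindent\textbf{The network.} By \eqref{formula}, $F_K=\max_{j\le N}a_j-\max_{j\le N}b_j$ with $a_j,b_j$ affine and $N=|P|$. Let hidden layer $j$ consist of the $n+2$ neurons $(y,u_j,v_j)$. The first layer is $(x^+,0,0)$. Each further layer copies $y=y^+$ and computes
\[
u_{j+1}=\big(u_j+a_j(y)-a_{j+1}(y)\big)^+,\qquad
v_{j+1}=\big(v_j+b_j(y)-b_{j+1}(y)\big)^+ .
\]
Since $(s-t)^++t=\max(s,t)$, induction gives $u_j+a_j(y)=\max_{k\le j}a_k(y)$, and likewise for $v_j$ and $b_j$. The affine output $u_N+a_N(y)-v_N-b_N(y)$ is therefore $F_K(x^+)$. This equals $F_K(x)$, because either $x^+=x$ or both points lie outside $Q$.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
By (F2) we may assume that $g=0$ outside $(0,1)^n$. Put $\delta=\epsilon/8$. As in the usual proof of Korovkin's theorem, there is $K\ge0$ with
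\begin{equation}\label{quad}
|g(y)-g(p)|\le\delta+K|y-p|^2\qquad\text{for all }y,p\in\mathbb{R}^n .
\end{equation}
Indeed, by uniform continuity the left side is at most $\delta$ when $|y-p|$ is below some $\eta>0$, and $K=2\max|g|/\eta^2$ covers the other pairs.

Choose a positive integer $m\ge2Kn/\delta$ and list the grid $\{0,\frac1m,\dots,1\}^n$ as $p_1,\dots,p_N$ with $|p_1|\le\dots\le|p_N|$. Define the affine functions
\[
r_j(y)=\delta+2K\langle p_j,p_j-y\rangle,\qquad a_j=g(p_j)-r_j,\qquad b_j=g(p_j)+r_j .
\]
Given $x\in\mathbb{R}^n$, start from $s_0=0$ and compute
\begin{align*}
y_i&=1-(1-x_i^+)^+ &&(i=1,\dots,n),\\
s_j&=\min\big(\max(s_{j-1},a_j(y)),\,b_j(y)\big) &&(j=1,\dots,N),\\
F(x)&=(s_N-4\delta)^+-(-s_N-4\delta)^+ .
\end{align*}

\noindent\textbf{The network.} The first line takes two layers of width $n$. After that, $n$ neurons carry the nonnegative vector $y$. One more neuron performs one maximum or minimum per layer, by $\max(s,a)=a+(s-a)^+$ and $\min(s,b)=b-(b-s)^+$. The affine operations outside each ReLU are absorbed by the next layer. The last line takes one layer of width $2\le n+1$. So $F$ is represented by a network of width $n+1$.

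\medskip
\noindent\textbf{The error.} The point $y$ is $x$ clipped to $[0,1]^n$. Either $y=x$ or both points lie outside $(0,1)^n$, so $g(y)=g(x)$. Let $p_k$ be obtained by rounding each coordinate of $y$ up to the grid. Then
\[
|p_k|\ge|y|\qquad\text{and}\qquad r_k(y)\le\delta+2Kn/m\le2\delta .
\]
For every $j\ge k$ we have $|p_j|\ge|y|$, and hence
\[
2\langle p_j,p_j-y\rangle=|y-p_j|^2+|p_j|^2-|y|^2\ge|y-p_j|^2 .
\]
By \eqref{quad}, the interval $I_j=[a_j(y),b_j(y)]$ thus contains $g(y)$ for every $j\ge k$. For these $j$, the value $s_j$ is the point of $I_j$ nearest to $s_{j-1}$. As $I_k$ has length at most $4\delta$, we get $|s_k-g(y)|\le4\delta$, whatever $s_{k-1}$ was. For $j>k$, the value $s_j$ lies between $s_{j-1}$ and $g(y)$, so the error does not grow. Therefore $|s_N-g(x)|\le4\delta$.

Finally, $|F(x)-s_N|\le4\delta$, so $|F(x)-g(x)|\le8\delta=\epsilon$. If $g(x)=0$, then $|s_N|\le4\delta$ and $F(x)=0$.
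\end{proof}

\end{document}
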